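# Beyond the Entropy Bound for Access-Redundancy Tradeoffs in Quantized Linear Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $x\in\mathbb R^k$ is stored as $n$ linear measurements, so that every product $w^Tx$ with $w\in\{\pm1\}^k$ is a linear combination of at most $\ell\le n/2$ of them. The best known impossibility result (*Li and Wootters, 2025*) has the asymptotic form $nH(\ell/n)\ge k$. We strengthen it to
$$nH(\ell/n)\ge k+c\min\{\ell,n-k\},$$
for an absolute constant $c>0$ that we do not compute. Hence the earlier bound is not attained at any redundancy ratio $n/k>1$. For asymptotically optimal schemes, the new term has the right order at every such ratio.

We also find, up to a polylogarithmic factor, how much access a little redundancy can save. At redundancy ratio $1+\varepsilon$ with $0<\varepsilon\le1/3$, the optimal ratio $\ell/k$ is at least $1/2-O(\varepsilon\log^4(1/\varepsilon))$. The previous bound was $1/2-O(\sqrt\varepsilon)$, and known constructions achieve $1/2-\varepsilon/2$.

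## I. Introduction

We study how to store real data so that linear functions with quantized coefficients can be evaluated from few stored symbols. A vector $x\in\mathbb R^k$ is encoded into $n$ symbols. A user who later receives $w\in\{\pm1\}^k$ must compute $w^Tx$ exactly after reading at most $\ell$ of them. Encoding and decoding are linear throughout this paper. The two costs are the *redundancy ratio* $\nu=n/k$ and the *access ratio* $\lambda=\ell/k$. We write $\lambda^*(\nu)$ for the best access ratio achievable as $k\to\infty$ (Definition 2).

Ho, Bruck and Agrawal [3] built schemes from covering codes, with database queries in mind. Ramkumar, Raviv and Tamo [2], motivated by distributed inference, gave better schemes and a lower bound. They also showed that all two-element coefficient sets have the same tradeoff; for larger sets see [2], [4]. Li and Wootters [1] raised the lower bound to
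$$\nu H(\lambda^*/\nu)\ge1,\tag{1}$$
which we call the *entropy bound*. To our knowledge it is the best general bound so far. It meets the constructions at $\nu=1$, and [1] leaves open whether the gap for $\nu>1$ is due to the bound or to the constructions. Over $\mathbb F_2$, linear covering codes attain the analogue of (1) [5], so an improvement has to use a property of the real numbers.

**Our Contributions.**

- **A stronger lower bound for every $\nu>1$.** We prove that, for an absolute constant $c>0$,
$$c\min\{\lambda^*,\nu-1\}\le\nu H(\lambda^*/\nu)-1\le(\log e)\min\{\lambda^*,\nu-1\}$$
(Theorem 3 and Corollary 2). The left inequality is new, and the right one follows from the constructions of [2]. So (1) is tight only at $\nu=1$, and its slack is now known up to a constant factor. The proof is by contradiction and gives no numerical value for $c$.

- **A nearly tight bound for low redundancy.** For $0<\varepsilon\le1/3$ we show that
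$$\varepsilon/2\le 1/2-\lambda^*(1+\varepsilon)\le O\big(\varepsilon\log^4(1/\varepsilon)\big)$$
(Theorem 2 and Corollary 1). Here the right inequality is new; (1) gives only $O(\sqrt\varepsilon)$.

**Outline.** Section II gives the model and the results we need from [1], [2]. Section III-A develops tools used for both bounds. Section III-B treats low redundancy, and Sections III-C and III-D prove the general bound.

## II. Preliminaries

We write $\log$ for $\log_2$, $H$ for the binary entropy function, and $\mathsf H,\mathsf I$ for Shannon entropy and mutual information. Norms are Euclidean. For an index set $A$, we let $y_A$ and $V_A$ be the restrictions of a vector and a subspace to $A$, and $B_A$ the corresponding rows of a matrix. The space of vectors supported in $A$ is $\mathbb R^A$, and $y1_A$ is $y$ with the entries outside $A$ set to zero. Implied constants are absolute unless they carry a subscript.

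### A. Problem Statement

The stored symbols are the entries of $D^Tx$ for a matrix $D$, so the model of [1], [2] can be stated in terms of $D$ alone.

**Definition 1 (Protocol).** A *$(k,n,\ell)$-protocol* is a matrix $D\in\mathbb R^{k\times n}$ such that every $w\in\{\pm1\}^k$ lies in the span of at most $\ell$ columns of $D$.

Such a matrix has rank $k$. For $T\subseteq[n]$, let $E_T$ be the span of the columns indexed by $T$. A block-diagonal sum of protocols is a protocol, and the parameters add.

**Definition 2 (Feasible pair).** A pair $(\nu,\lambda)$ is *feasible* if it is the limit of $(n/k,\ell/k)$ along a sequence of protocols with $k\to\infty$. For $\nu\ge1$, let $\lambda^*(\nu)$ be the infimum of the $\lambda$ for which $(\nu,\lambda)$ is feasible.

### B. Prior Work

*1) Block construction of [2].* Taking one column from each pair $\pm w$ gives a $(j,2^{j-1},1)$-protocol. Mixing blocks of lengths $j$ and $j+1$, with $j\ge2$, gives protocols with $n/\ell\le2^j\le2^{k/\ell}$, and these reach every $\nu\ge1$. Since $\lambda2^{1/\lambda}$ is decreasing on $(0,1/2]$,
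$$\lambda^*\le1/2\qquad\text{and}\qquad\nu\le\lambda^*2^{1/\lambda^*}.\tag{2}$$
Lengths 2 and 3 give $\lambda^*(1+\varepsilon)\le(1-\varepsilon)/2$ for $0\le\varepsilon\le1/3$. Block constructions have also been studied for generating all subsets of $[k]$ by disjoint unions [6], [7]. That model allows no cancellation, so its lower bounds do not apply here.

*2) Lower bound of [1].* An affine subspace of dimension $d$ contains at most $2^d$ sign vectors, because $d$ coordinates determine its points (see [8]). In [2] this is applied to sets of $\ell$ columns. Li and Wootters apply it to larger sets.

**Theorem 1 ([1]).** For a $(k,n,\ell)$-protocol and an integer $\ell\le t\le n$,
$$2^k\le\Big[1+\ln\tbinom t\ell\Big]\,2^t\,\tbinom n\ell\Big/\tbinom t\ell .$$

When $\ell\le n/2$, the asymptotically best choice is $t=2\ell$. Applied to many copies of a protocol, it gives $k\le nH(\ell/n)$ and hence (1).

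## III. Main Results

### A. Counting Zeros of Linear Forms

For a subspace $V\subseteq\mathbb R^m$, define
$$z_V(y)=\max_{v\in V}|\{i:y_i=v_i\}|.$$
For any partition of the coordinates into sets $A$, we have $z_V(y)\le\sum_A z_{V_A}(y_A)$. If $B$ is a right inverse of $D$, the sparsest representation of $w$ has exactly $z_{\ker D}(Bw)$ zeros. We therefore need to know how many linear forms can vanish together. The next three lemmas show that half of them can do so only if most involve at most two variables, up to a change of low rank.

**Definition 3.** A matrix is *$d$-spread* if it has full row rank on each of $d$ pairwise disjoint sets of columns.

Any set of rows of a $d$-spread matrix is again $d$-spread. The following is a three-set version of an inequality of Ferber, Jain and Zhao [9, Theorem 1.11], proved by the same use of Hölder's inequality. Put $\kappa=4/(3\pi)<0.43$.

**Lemma 1.** If $B$ is 3-spread with $t$ rows and $u$ is a uniform sign vector, then $\mathbb P[Bu=b]\le\kappa^t$ for all $b$.

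*Proof.* Choose three disjoint column bases $(b_{g,i})_{i\le t}$, $g=1,2,3$, and condition on the signs of the other columns. Identify the additive group generated by the $b_{g,i}$ with $\mathbb Z^N$. By Fourier inversion and Hölder's inequality, the probability is at most
$$\prod_{g=1}^3\Big(\int_{[0,1]^N}\prod_{i=1}^t|\cos2\pi\langle\xi,b_{g,i}\rangle|^3\,d\xi\Big)^{1/3}.$$
For fixed $g$ the vectors $b_{g,i}$ are linearly independent, so the phases $\langle\xi,b_{g,i}\rangle$ are independent and uniform modulo 1. Finally, $\int_0^1|\cos2\pi x|^3dx=\kappa$. ∎

**Lemma 2.** Suppose every $d$-spread set of rows of $B$ has size at most $\tau$. Then $\operatorname{rank}(B-B')\le(d+1)\tau$ for some $B'$ with fewer than $d$ nonzero entries per row.

*Proof.* Take a maximal $d$-spread set $R$ of rows, with disjoint column bases $I_1,\dots,I_d$ whose union is $I$. Let $J$ be the sum of $\mathbb R^I$ and the row space of $B_R$, so $\dim J\le(d+1)\tau$. For a row $f$, let $f_g$ be the vector that vanishes on $I_g$ and differs from $f$ by a combination of rows in $R$.

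If every $f_g$ had $d$ nonzero entries outside $I$, we could choose distinct $i_g\notin I$ with $f_g(i_g)\ne0$. Adding $f$ to $R$ and $i_g$ to $I_g$ would contradict maximality. So $f$ is congruent modulo $J$ to a vector with fewer than $d$ nonzero entries. ∎

**Lemma 3.** Let $B$ have $m$ rows, let $b\in\mathbb R^m$, and let $\dim V\le r$ with $r\ge1$. Let $u$ be uniform on a set containing at least a $2^{-r}$ fraction of all sign vectors. Then
$$\mathbb E\,z_V(Bu+b)\le\alpha m+O(\sqrt{rm}+r),$$
with (a) $\alpha=1/2$ if $\operatorname{rank}B\ge m-r$, and (b) $\alpha=\kappa$ if $B$ is 3-spread.

*Proof.* First let $u$ be uniform on all sign vectors. For $A\subseteq[m]$, write $V_A=\ker M$, where $M$ has independent rows, at least $|A|-r$ of them. In case (a), $MB_A$ has rank at least $|A|-2r$. In case (b), it is 3-spread. Either way, $\mathbb P[(Bu+b)_A\in V_A]\le\alpha^{|A|-2r}$. Hence, for $\theta>0$ and $z=z_V(Bu+b)$,
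$$\mathbb E(1+\theta)^z\le\sum_A\theta^{|A|}\alpha^{|A|-2r}=\alpha^{-2r}(1+\alpha\theta)^m.$$
Conditioning on the given set costs a factor of at most $2^r$. Jensen's inequality then gives $\ln(1+\theta)\,\mathbb Ez\le\alpha\theta m+O(r)$. Use $1/\ln(1+\theta)\le1+1/\theta$ with $\theta=\sqrt{r/m}$. ∎

### B. Lower Bound for Low Redundancy

Applied to a uniform query, Lemma 3(a) recovers the $O(\sqrt\varepsilon)$ bound. To remove the square root we need a better distribution of queries.

The next lemma supplies one when each form is a single variable. It combines a continuous version of the Lovett–Meka walk [10] with conditioning on random coordinates, an idea from [11], [12]. It will be important that one distribution works for all cosets of $V$.

**Lemma 4.** Let $\rho,L\ge1$ be integers, let $m\le2^L\rho$, and let $V\subseteq\mathbb R^m$ have dimension at most $\rho$. There is a random $w\in\{\pm1\}^m$ such that, for every $b\in\mathbb R^m$,
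$$\mathbb E\,z_V(w-b)\le m/2+O(\rho L^4).$$

*Proof.* The *pattern* of $v\in b+V$ is the vector $x\in\{0,\pm1\}^m$ obtained by replacing every entry other than $\pm1$ with 0. If $x$ has $\zeta(x)$ zeros, then $v$ agrees with a sign vector $w$ in exactly
$$\tfrac12\big(m-\zeta(x)+\langle x,w\rangle\big)\tag{3}$$
positions. Call a random vector $y$ *subgaussian* if $\mathbb Ee^{\langle a,y\rangle}\le e^{2\|a\|^2}$ for all $a$.

**Claim 1.** If $m\ge16\rho$, there is a subspace $F$ of dimension at most $m/4$, not depending on $b$, with the following property. For any jointly distributed pattern $x$ and subgaussian $y\in F^\perp$,
$$\mathbb E\langle x,y\rangle=O\Big(L\sqrt{\rho(\rho+\bar\zeta)}\Big),\qquad\text{where }\bar\zeta=\mathbb E\zeta(x).$$

We first deduce the lemma. Starting from the origin, we move a point in $[-1,1]^m$ for $L$ rounds. A coordinate is *alive* until it reaches $\pm1$. Let $A$ be the alive set at the start of a round. If $|A|<16\rho$, do nothing. Otherwise, take $F\subseteq\mathbb R^A$ from Claim 1 applied to $V_A$. For time 4, run standard Brownian motion in the space of vectors orthogonal to $F$ and supported on the currently alive coordinates. This space changes at most $|A|$ times.

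Condition on the earlier rounds. The increment $y$ lies in $F^\perp$. It is subgaussian, since the quadratic variation in direction $a$ is at most $4\|a\|^2$. If $A'$ is the alive set after the round, the motion always has at least $|A'|-|A|/4$ dimensions. The squared norm of the point on $A$ never exceeds $|A|$, so $4(\mathbb E|A'|-|A|/4)\le|A|$, that is, $\mathbb E|A'|\le|A|/2$. After $L$ rounds, at most $17\rho$ coordinates are alive in expectation. Round them to a nearest sign to obtain $w$.

This procedure does not involve $b$. Now fix $b$, and let $x$ maximize (3). Apply Claim 1 to $x_A$ in each round, conditionally on the past. By concavity of the square root,
$$\mathbb E\langle x,w\rangle\le O\Big(L^2\sqrt{\rho(\rho+\bar\zeta)}\Big)+17\rho\le\bar\zeta+O(\rho L^4).$$
With (3), this gives the lemma. We prove the claim in four steps.

*Step 1: the subspace.* Put $t=16\rho$. Let $\mathbf i=(i_1,\dots,i_{2t})$ be independent uniform indices in $[m]$, independent of $(x,y)$. Let $U$ be the set of all of them and $T$ the set of the last $t$. Write $P_A$ for the orthogonal projection onto $V^\perp\cap\mathbb R^A$; its rank is at least $|A|-\rho$.

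Each index belongs to $T$ with the same probability $p\ge t/(2m)$. The matrix $\Sigma=\mathbb EP_T/p$ satisfies $0\preceq\Sigma\preceq\mathrm{Id}$ and $\operatorname{tr}(\mathrm{Id}-\Sigma)\le\rho/p\le m/8$. Let $F$ be spanned by its eigenvectors with eigenvalue below $1/2$. Then $\dim F\le m/4$, and the orthogonal projection $\Pi$ onto $F^\perp$ satisfies $\Pi\preceq2\Sigma$.

*Step 2: a short description of $P_Ux$.* Let $Q=\{i\in U:x_i=0\}$. Since $x$ agrees on $U\setminus Q$ with a vector of $b+V$, we have $P_Ux\in P_Ub+P_U\mathbb R^Q$. Also $\|P_Ux\|\le\sqrt{2t}$. So, given $U$ and $Q$, a net of at most $(3\cdot2^L)^{|Q|}$ points approximates $P_Ux$ within $2^{-L}\sqrt{2t}$.

Let $Z$ consist of $Q$ and the nearest net point. It is a function of $x$ and the set $U$. The weights $(3\cdot4^L)^{-|Q|}$ on the possible values of $Z$ sum to at most $(1+2^{-L})^{2t}$. Gibbs' inequality, with $\mathbb E|Q|\le2t\bar\zeta/m$ and $2^{-L}\le\rho/m$, gives
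$$\mathsf H(Z\mid\mathbf i)=O\big(\rho L(\rho+\bar\zeta)/m\big).\tag{4}$$

*Step 3: revealing coordinates.* For $0\le j\le t$, put $\mathcal G_j=(\mathbf i,x_{i_1},\dots,x_{i_j})$ and
$$\mu_j=\mathbb E[x\mid\mathcal G_j],\qquad\mu_j'=\mathbb E[x\mid\mathcal G_j,Z],\qquad\delta_j=\mathbb E\|\Pi(x-\mu_j)\|^2.$$
The $\delta_j$ are nonincreasing. By symmetry, $\mathsf I(x_{i_q};Z\mid\mathcal G_j)$ has the same value $\iota_j$ for all $q>j$. The chain rule gives $\sum_j\iota_j\le\mathsf H(Z\mid\mathbf i)$.

The vector $x-\mu_j$ depends only on $x,i_1,\dots,i_j$, so it is independent of $T$. Since $P_T\preceq P_U$,
$$\begin{aligned}\tfrac p2\,\delta_j&\le\mathbb E\|P_U(x-\mu_j)\|^2\\&=\mathbb E\|P_U(x-\mu'_j)\|^2+\mathbb E\|P_U(\mu_j'-\mu_j)\|^2\le2t\,4^{-L}+4t\,\iota_j.\end{aligned}$$
For the first term, the conditional mean does at least as well as the net point. For the second, coordinate $i_q$ of $\mu'_j-\mu_j$ vanishes if $q\le j$, and otherwise has mean square at most $2\iota_j$ by Pinsker's inequality. Thus $\delta_j\le8\rho+16m\iota_j$, and (4) gives
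$$S:=\sum_{j=0}^t\delta_j=O\big(\rho L(\rho+\bar\zeta)\big).$$

*Step 4: chaining.* Suppose a random vector $u$ takes at most $N$ values for each $\mathbf i$. Then $\mathbb E\exp(\theta\langle u,y\rangle-2\theta^2\|\Pi u\|^2)\le N$ for all $\theta$. By Jensen's inequality and optimization over $\theta$,
$$\mathbb E\langle u,y\rangle\le\sqrt{8\ln N\cdot\mathbb E\|\Pi u\|^2}.\tag{5}$$
Put $j_q=\lfloor t2^{-q}\rfloor$, and apply (5) to each term of
$$x=\mu_{j_L}+\sum_{q=1}^L(\mu_{j_{q-1}}-\mu_{j_q})+(x-\mu_t).$$
The first term takes at most $3^{j_L}$ values and contributes $O(\sqrt{mj_L})=O(\rho)$. The $q$th summand takes at most $3^{2j_q+1}$ values and contributes $O\big(\sqrt{(j_q+1)(\delta_{j_q}-\delta_{j_{q-1}})}\big)$. By telescoping, the quantities under these square roots sum to at most $S$. So the summands contribute $O(\sqrt{LS})$ in total.

For the last term we count patterns. The pattern of $v$ is determined by the intersection of $b+V$ with all hyperplanes $\{v_i=\pm1\}$ through $v$. At most $\rho$ of these $2m$ hyperplanes suffice to define that intersection. Hence there are at most $\sum_{i\le\rho}\binom{2m}i=2^{O(\rho L)}$ patterns. As $\delta_t\le S/t$, the last term also contributes $O(\sqrt{LS})$. The claim follows. ∎

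A general protocol has forms in many variables. We set these aside in spread groups, which produce too few zeros, and apply Lemma 4 to the rest.

**Theorem 2 (Lower Bound for Low Redundancy).** There is an absolute constant $C$ such that every $(k,n,\ell)$-protocol with $n\le k+r$, for an integer $1\le r\le k/2$, satisfies
$$\ell\ge k/2-Cr\log^4(k/r).$$

*Proof.* Let $B$ be a right inverse of $D$, let $V_0=\ker D$, and put $L=\lceil\log(k/r)\rceil$. Every sign vector has $z_{V_0}(Bw)\ge n-\ell$. It suffices to find a random $w$ with $\mathbb Ez_{V_0}(Bw)\le n/2+O(rL^4)$.

Let $\tau$ be a constant integer multiple of $r$, large enough that the bound in Lemma 3(b) for $\tau$ rows is at most $0.45\tau$. Remove 3-spread groups of $\tau$ rows from $B$ for as long as possible. Say that $g$ rows are removed in all. For each group fix $3\tau$ columns witnessing that it is spread. Their union $I$ has size at most $3g$.

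Let $R$ be the set of remaining rows. Lemma 2 gives a matrix $B'$ with at most two nonzero entries per row and $\operatorname{rank}(B_R-B')\le4\tau$. Put $\rho=r+4\tau$ and $V=(V_0)_R+\operatorname{im}(B_R-B')$. Then
$$\dim V\le\rho,\qquad z_{(V_0)_R}(B_Rw)\le z_V(B'w),\qquad\operatorname{rank}B'\ge|R|-\rho.$$

Take a nonzero term in the determinant of a largest nonsingular submatrix of $B'$. It assigns distinct *pivot* columns to all but at most $\rho$ rows. Draw an arc from each pivot to the other nonzero column of its row, if there is one. Out-degrees are at most one, so the columns have a proper 3-coloring. Split the rows with pivots into six sets, according to the color of the pivot and whether it lies in $I$.

On each set, $B'$ restricted to that set's pivots is an invertible diagonal matrix. After rescaling the rows, and $V$ accordingly, the forms in the set are therefore $w_i-b_i$. Here $i$ ranges over the set's pivots, and $b$ depends only on the other coordinates of $w$.

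For each of the three sets with pivots outside $I$, draw the pivot coordinates from Lemma 4. Draw all other coordinates uniformly, and make all these choices independently. We bound each part's expected contribution by conditioning on the coordinates outside its pivots or witness columns.

- The removed groups contribute at most $0.45g$, by Lemma 3(b).
- The sets with pivots outside $I$ contribute at most half their total size plus $O(\rho L^4)$, by Lemma 4.
- The sets with pivots in $I$ have at most $3g$ rows. They contribute at most half their total size plus $O(\sqrt{\rho g}+\rho)$, by Lemma 3(a).
- The rows of $R$ without pivots contribute at most $\rho$.

The sum is at most $n/2-0.05g+O(\sqrt{\rho g})+O(\rho L^4)\le n/2+O(rL^4)$. ∎

Taking limits and using the block construction gives the following.

**Corollary 1.** For $0<\varepsilon\le1/3$,
$$\tfrac12-C\varepsilon\log^4(1/\varepsilon)\le\lambda^*(1+\varepsilon)\le\tfrac12-\tfrac\varepsilon2.$$

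### C. Partition Spaces

For larger redundancy, we ask what near-equality in Theorem 1 would require. Many sets of $2\ell$ columns would have to account for nearly $2^{2\ell}$ queries each. We show that such a set, and each of its subsets, nearly spans a space of a very simple kind (Lemma 5). We then show that this structure passes to larger sets of columns (Lemma 6).

**Definition 4.** A *partition space* is the span of nonzero vectors with disjoint supports. These supports are its *classes*.

Equivalently, it is the solution set of homogeneous linear equations with at most two variables each. Indeed, the solutions on each connected component of such a system form a space of dimension at most one. A matrix with at most one nonzero entry per row maps partition spaces to partition spaces.

For any matrix $D$ and set $U$ of columns, define
$$\Delta(U)=\min_Y\big(|U|+\dim Y-2\dim(E_U\cap Y)\big),\qquad\Delta^*(T)=\max_{U\subseteq T}\Delta(U),$$
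where $Y$ ranges over partition spaces. Fix a minimizer $Y(U)$. Each of $|U|$ and $\dim Y(U)$ exceeds $\dim(E_U\cap Y(U))$ by at most $\Delta(U)$. Comparison with $Y=0$ shows that $\Delta(U)\le|U|$, so $\dim Y(U)\le2|U|$. Adding or removing a column changes $\Delta$ and $\Delta^*$ by at most one.

In a protocol, fix for each sign vector $w$ an $\ell$-set $S(w)$ with $w\in E_{S(w)}$. Let $W_T=\{w:S(w)\subseteq T\}$.

**Lemma 5.** If $|T|=2\ell$ and $|W_T|\ge2^{2\ell-r}$ with $r\ge1$, then $\Delta^*(T)=O(\sqrt{r\ell})$.

*Proof.* We may assume $r\le\ell$. Let $t=\dim E_T\ge2\ell-r$. Choose $t$ coordinates onto which $E_T$ projects bijectively, and let $G:\mathbb R^t\to E_T$ be the inverse map. Write $G=D'B$, where $D'$ consists of the columns in $T$, and put $V=\ker D'$. Then $B$ has $2\ell$ rows and rank $t$, and $\dim V\le r$.

The projection $\Omega$ of $W_T$ has density at least $2^{-r}$ in $\{\pm1\}^t$. Every $u\in\Omega$ satisfies
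$$Gu\in\{\pm1\}^k\qquad\text{and}\qquad z_V(Bu)\ge\ell.$$
Let $\tau=\lceil C_1\sqrt{r\ell}\rceil$ for a large constant $C_1$.

Suppose a set $R$ of $\tau$ rows of $G$ were 2-spread. Then $(G_R\mid-\mathrm{Id})$ would be 3-spread, and Lemma 1 would bound the density of $\Omega$ by $(2\kappa)^\tau<2^{-r}$. Suppose instead that $\tau$ rows of $B$ were 3-spread. Applying Lemma 3(b) to them and Lemma 3(a) to the others would give
$$\ell\le\ell-(1/2-\kappa)\tau+O(\sqrt{r\ell})<\ell.$$
Neither is possible. By Lemma 2, there are $G'$ and $B'$, with at most one and two nonzero entries per row respectively, that agree with $G$ and $B$ on a subspace $Q$ of codimension at most $7\tau$.

For $U\subseteq T$, put $X=\ker B_{T\setminus U}$ and $X'=\ker B'_{T\setminus U}$. Then $GX\subseteq E_U$ and $|U|-r\le\dim X\le|U|$. The space $Y=G'X'$ is a partition space. Since $X\cap Q=X'\cap Q$, we have $\dim Y\le|U|+7\tau$. Moreover $E_U\cap Y$ contains $G(X\cap Q)$, which has dimension at least $|U|-r-7\tau$. Hence $\Delta(U)=O(\tau)$. ∎

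**Lemma 6.** For each integer $s\ge1$ there is $C_s$ with the following property. Let $U$ be a set of $m\ge C_s$ columns of any real matrix $D$. Let $T$ be a uniformly random subset of $U$ of a fixed size at least $m/s$. Then
$$\Delta(U)\le300m/s+C_s\,\mathbb E\Delta^*(T).$$

*Proof.* In Steps 1–3 we assume that $D$ has at most $2m$ rows, and prove the bound with 9 in place of 300. Step 4 removes the assumption.

*Step 1: batches.* Put $K=s^2$, $h=K^2$ and $M=4sh$. Split $U$ at random into nearly equal batches $T_1,\dots,T_M$, each of size at most $2m/M$. For $A\subseteq[M]$ let $T_A=\bigcup_{j\in A}T_j$, and call $A$ *short* if $|A|\le2h$. For short $A$, the set $T_A$ is a uniform subset of size at most $m/s$. So we can fix the batches with
$$\Gamma:=\sum_{A\text{ short}}\Delta(T_A)\le2^M\,\mathbb E\Delta^*(T).$$
Let $X_j$ consist of the $a\in\mathbb R^{T_j}$ with $Da\in Y(T_A)$ for all short $A\ni j$. Its codimension in $\mathbb R^{T_j}$ is at most $\Gamma$. Put $X_A=\bigoplus_{j\in A}X_j$.

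Regard the rows of $D$ as functionals on $X_A$. Discard those that vanish, and group the others by proportionality into *$A$-classes*. For each class $P$, the vectors $(Da)1_P$ with $a\in X_A$ form a line, spanned by some $y_P$ with support $P$. Let $Y_A\supseteq DX_A$ be the span of these vectors. If $A\subseteq A'$, then every $A$-class is a union of $A'$-classes, and $Y_A\subseteq Y_{A'}$.

For short $A$, we have $DX_A\subseteq Y(T_A)$, and so
$$\dim Y_A\le\dim Y(T_A)\le\dim DX_A+(M+1)\Gamma.$$
Hence there is one subspace $J$ of dimension $O_s(\Gamma)$ with $Y_A\subseteq DX_A+J$ for all short $A$. On each such $\mathbb R^{T_A}$, the kernel of $D$ has dimension at most $\Gamma$. Therefore
$$N=\sum_{A\text{ short}}\{a\in\mathbb R^{T_A}:Da\in J\}$$
also has dimension $O_s(\Gamma)$.

*Step 2: a base set.* Call a class *small* if it has at most $K$ rows, and *big* otherwise. For $j\notin A$, write $A+j=A\cup\{j\}$. Let $\beta(A,j)$ be the codimension in $Y_{A+j}$ of
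$$Y_A+\operatorname{span}\{y_P:P\text{ a small }(A+j)\text{-class}\}.\tag{6}$$
It equals the number of big $(A+j)$-classes minus the number of $A$-classes that contain one.

Start with $A=\emptyset$ and, $h$ times, add a $j$ that maximizes $\beta(A,j)$. The big classes at successive stages form a forest under inclusion, and the chosen values of $\beta$ sum to its number of leaves. Leaves are disjoint sets of rows, so there are at most $2m/K$ of them. At some stage $A_0$, with $|A_0|<h$, the maximum is thus at most $2m/(Kh)$. This gives
$$\sum_{j\notin A_0}\beta(A_0,j)\le\frac{2mM}{Kh}=\frac{8m}s.\tag{7}$$

*Step 3: one partition space for all batches.* Call an $[M]$-class $Q$ *isolated* if it is already an $(A_0\cup B_Q)$-class for some $B_Q$ with $|B_Q|\le K$. For each such $Q$, fix $B_Q$ and $\psi_Q\in X_{A_0\cup B_Q}$ with $D\psi_Q-y_Q\in J$. Let $\Psi$ be the span of the $\psi_Q$, and $Y$ the span of the corresponding $y_Q$. Then $Y$ is a partition space contained in $E_U+J$, and $\dim Y\ge\dim\Psi$.

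Let $P$ be a small $(A_0+j)$-class. Every $[M]$-class $Q\subseteq P$ is isolated. To see this, fix a row $f$ in $Q$. Each row $f'$ in $P\setminus Q$ equals $\gamma f$ on $X_{A_0+j}$ for a unique $\gamma$, and this equality fails on some $X_{j'}$. These indices $j'$, together with $j$, number at most $K$ and isolate $Q$.

Write $y_P=\sum_{Q\subseteq P}\gamma_Qy_Q$, and choose $a_P\in X_{A_0+j}$ with $Da_P-y_P\in J$. The vector $a_P-\sum\gamma_Q\psi_Q$ involves at most $|A_0|+1+K^2\le2h$ batches, and $D$ maps it into $J$. So it lies in $N$, and $a_P\in\Psi+N$.

Now suppose $a\in X_j$ and $Da$ lies in the space (6) for $A=A_0$. Subtracting a vector of $X_{A_0}$ and a combination of the $a_P$ leaves a vector of $X_{A_0+j}$ that $D$ maps into $J$. Hence $a\in\Psi+N+\mathbb R^{T_{A_0}}$. Such $a$ form a subspace of codimension at most $\beta(A_0,j)$ in $X_j$. By (7),
$$m-M\Gamma-8m/s\le\dim Y+\dim N+|T_{A_0}|.$$
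Since $|T_{A_0}|\le m/(2s)$, we obtain
$$\Delta(U)\le m-\dim Y+2\dim J\le9m/s+O_s(\Gamma).$$

*Step 4: any number of rows.* Let $t=\dim E_U$. Choose a set $I$ of $t$ coordinates onto which $E_U$ projects bijectively, with inverse $G$. Let $R$ be a largest 2-spread set of rows of $G$, and put $\tau=|R|\le t/2$. It is disjoint from $I$, whose rows in $G$ are unit vectors. The image of the matrix given by Lemma 2 is a partition space, which shows that
$$\Delta(U)\le m-t+6\tau.$$

Keep only the rows of $D$ in $I\cup R$; there are at most $2m$. This restriction is injective on $E_U$, so it does not increase $\Delta$ on any subset of $U$. Let $E',Y',\Delta'$ denote $E_U,Y(U),\Delta(U)$ for the restricted matrix. Then
$$m-t\le\Delta',\qquad\dim Y'^\perp\le\tau+\Delta',\qquad\dim(E'^\perp\cap Y'^\perp)\ge\tau-\Delta'.$$
The space $Y'^\perp$ has a basis of vectors with at most two nonzero entries, so its support has size at most $2(\tau+\Delta')$. The space $E'^\perp$ is the row space of the 3-spread matrix $(G_R\mid-\mathrm{Id})$. So each of its $d$-dimensional subspaces has support of size at least $3d$.

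It follows that $3(\tau-\Delta')\le2(\tau+\Delta')$. Thus $\tau\le5\Delta'$ and $\Delta(U)\le31\Delta'$, and Steps 1–3 bound $\Delta'$. ∎

### D. General Lower Bound

Lemmas 5 and 6 will show that, in a nearly tight protocol, a random set of $O(\ell)$ columns is nearly independent and nearly spans a partition space. If $n=O(\ell)$, this forces $n$ to be close to $k$, where Theorem 2 applies. If $n$ is much larger than $\ell$, it lets us compress independent uniform queries, which is impossible.

**Theorem 3 (General Lower Bound).** There is an absolute constant $c>0$ such that every $(k,n,\ell)$-protocol with $\ell\le n/2$ satisfies
$$nH(\ell/n)\ge k+c\min\{\ell,n-k\}.$$

*Proof.* Put $\sigma=nH(\ell/n)-k$, which is nonnegative by Theorem 1. If the statement fails, there is a sequence of protocols with $n>k$ and $\sigma=o(\min\{\ell,n-k\})$. Replacing each protocol by many copies of itself, we may assume $\ell\to\infty$. After passing to a subsequence, one of the three cases below holds.

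**Case 1: $n/k\to1$.** Put $\varepsilon=n/k-1$. Theorem 2 gives $0\le1/2-\ell/n=O(\varepsilon\log^4(1/\varepsilon))$. Since $H(1/2-x)\ge1-4x^2$,
$$\sigma\ge n-k-O\big(k\varepsilon^2\log^8(1/\varepsilon)\big)=(1-o(1))(n-k),$$
a contradiction.

For the other two cases we use the following experiment. Draw $w$ uniformly, and form $T$ by adding $\ell$ uniformly chosen new columns to $S(w)$. Given $T$, the vector $w$ is uniform on $W_T$. From $\mathsf H(w,T)=k+\log\binom{n-\ell}\ell$ and $\binom n{2\ell}\binom{2\ell}\ell=\binom n\ell\binom{n-\ell}\ell$, we get
$$\Big[\log\tbinom n{2\ell}-\mathsf H(T)\Big]+\Big[2\ell-\mathsf H(w\mid T)\Big]\le\sigma+\log(2\ell+1)=o(\ell).\tag{8}$$
Both brackets are nonnegative. Lemma 5 with $r=1+2\ell-\log|W_T|$, followed by Jensen's inequality, gives $\mathbb E\Delta^*(T)=o(\ell)$.

The first bracket lets us compare $T$ with a uniform $2\ell$-set. Let $f$ be a function of a fixed number of $2\ell$-sets that changes by $O(1)$ when one element is exchanged. For independent uniform sets, the Azuma–Hoeffding bound gives $\ln\mathbb Ee^{\theta(f-\mathbb Ef)}=O(\theta^2\ell)$. By the variational formula for relative entropy, a law at relative entropy $o(\ell)$ from uniform shifts the mean of $f$ by $o(\ell)$. By (8), independent copies of $T$ have such a law. In particular,
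$$\mathbb E\Delta^*(T')=o(\ell)\quad\text{for a uniform $2\ell$-set }T'.\tag{9}$$

**Case 2: $n=O(\ell)$, and $n/k$ is bounded away from 1.** Apply Lemma 6 and (9) with $U=[n]$ and arbitrarily large fixed $s$. This gives $\Delta([n])=o(n)$. But $\Delta([n])\ge n-k$, a contradiction.

**Case 3: $n/\ell\to\infty$.** Here $k=(1+o(1))\ell\log(n/\ell)$, so $\ell=o(k)$.

*Step 1: $w$ follows the classes of $Y(T)$.* Inside $E_T$, the subspace $E_T\cap Y(T)$ is cut out by at most $\Delta(T)$ equations in at most two variables each. So, given $T$, at most $2\Delta(T)$ coordinates of $w$ determine the coset $w+Y(T)$. This coset therefore has conditional entropy $o(\ell)$.

Call a class $P$ of $Y(T)$ *aligned* if $w1_P\in Y(T)$; this depends only on the coset. If two sign vectors in a coset differ somewhere on $P$, they differ on all of $P$, and $P$ is aligned. Thus the coset and one bit per aligned class determine $w$. By (8), the expected number of aligned classes is at least $2\ell-o(\ell)$. Since $\mathbb E\dim Y(T)\le2\ell+o(\ell)$, the expected number of unaligned classes is $o(\ell)$.

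*Step 2: light classes cover many coordinates.* Call a class of $Y(T)$ *light* if its size is at most $10k/\ell$, and let $\Lambda(T)$ be the union of the light classes. We show that eventually
$$\mathbb E|\Lambda(T)|\ge k/100.\tag{10}$$
Let $Z$ be the restriction of $w$ to the complement of $\Lambda(T)$. At most $\ell/10$ classes are not light, so $\mathsf H(Z\mid T)\le\ell/10+o(\ell)$. Let $w'$ be a conditionally independent copy of $w$ given $(T,Z)$, and put $\xi=\mathbb E|S(w')\setminus S(w)|/\ell$.

Given $T$ and $w$, we can describe $w'$ by naming $S(w')\setminus S(w)$ and then a sign vector in $E_{S(w)\cup S(w')}$. Therefore
$$1.9\ell-o(\ell)\le\mathsf H(w'\mid T,w)\le\ell H(\xi)+(1+\xi)\ell,$$
which forces $\xi\ge0.1$. The set $T\setminus(S(w)\cup S(w'))$ then has expected size at most $0.9\ell$. Hence
$$\begin{aligned}\mathsf H(w'\mid w)&\ge\mathsf H(T\mid w)-\mathsf H(T\mid w,w')\\&\ge\log\tbinom{n-\ell}\ell-nH(0.9\ell/n)=(0.1-o(1))k.\end{aligned}$$
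But $w'$ and $w$ differ only on $\Lambda(T)$. If (10) failed, we would have $\mathsf H(w'\mid w)\le kH(0.01)<0.09k$.

*Step 3: compression.* Put $N=10^6$, and take independent copies $(w^i,T^i)$ of $(w,T)$ for $0\le i\le N$. Let $U=\bigcup_iT^i$ and $Y=Y(U)$, so that $\dim Y\le4(N+1)\ell$.

If the $T^i$ were uniform, a random $2\ell$-subset of $U$ would be uniform too. Lemma 6 and (9) would then give $\mathbb E\Delta(U)=o(\ell)$. By the comparison preceding (9), this also holds for the actual $T^i$.

The codimension of $Y(T^i)\cap Y$ in $Y(T^i)$ is at most $\Delta(T^i)+\Delta(U)$. This intersection is cut out by at most that many equations in at most two variables each. A class of $Y(T^i)$ that meets none of these equations has its spanning vector in $Y$.

Call a class $P$ of $Y(T^i)$ *good* if it is light and $w^i1_P\in Y$. By the preceding paragraph and Step 1, the expected number of light classes that are not good is $o(\ell)$. So the union $\Lambda_i$ of the good classes satisfies $\mathbb E|\Lambda(T^i)\setminus\Lambda_i|=o(k)$. The sets $\Lambda(T^i)$ are independent and identically distributed, so (10) and Cauchy–Schwarz give
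$$\mathbb E|\Lambda_0\cap\Lambda_i|\ge(10^{-4}-o(1))k\qquad(1\le i\le N).$$
Every good class is a union of classes of $Y$. On each class of $Y$ inside $\Lambda_0\cap\Lambda_i$, we have $w^i=\pm w^0$. Given $(w^0,T^0)$, we can therefore describe $w^1,\dots,w^N$ as follows.

1. Specify the good classes $P$ of $Y(T^0)$ and, in unary, the number $d_P$ of classes of $Y$ in each. This takes $O(\ell)$ bits.
2. For each coordinate of each such $P$, specify its class of $Y$. By concavity, the cost is
$$\sum_P|P|\log d_P\le k\log\Big(1+\frac1k\sum_P|P|d_P\Big)\le k\log\big(1+40(N+1)\big)<26k.$$
3. For each $i\ge1$ and each class of $Y$ inside $\Lambda_0$, state whether it lies in $\Lambda_i$ and, if so, give the sign. This takes $O(\ell)$ bits.
4. List each $w^i$ outside $\Lambda_0\cap\Lambda_i$. This takes at most $Nk-(100-o(1))k$ bits in expectation.

Thus $Nk=\mathsf H(w^1,\dots,w^N\mid w^0,T^0)\le Nk-74k+o(k)$, a contradiction. ∎

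**Corollary 2.** For every $\nu>1$, the optimal access ratio $\lambda^*=\lambda^*(\nu)$ satisfies
$$0<c\min\{\lambda^*,\nu-1\}\le\nu H(\lambda^*/\nu)-1\le(\log e)\min\{\lambda^*,\nu-1\}.$$

*Proof.* By (1) and (2), $0<\lambda^*<\nu/2$. The lower bound follows from Theorem 3 by taking limits. For the upper bound, $\nu H(\lambda^*/\nu)\le\nu$, and (2) gives
$$\nu H(\lambda^*/\nu)\le\lambda^*\log(e\nu/\lambda^*)\le1+\lambda^*\log e.\qquad∎$$

For $\nu\ge3/2$, Corollary 2 gives $\nu\ge(2^c/e)\,\lambda^*2^{1/\lambda^*}$. As $\nu\to\infty$, the entropy bound gives this with the constant $1/e$, while the block construction has the constant $1/2$ at $\lambda=1/j$. The best constant remains open. It is also open whether the logarithms in Corollary 1 can be removed, and whether $\lambda^*(\nu)=1-\nu/2$ throughout $1\le\nu\le4/3$.
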